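\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent$\boldsymbol{#1^\circ}$.\ }

\begin{document}
\title{Arithmetic Limits of Estimation under Shift-Invariance}
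\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does it matter at which times we observe a signal that obeys an unknown linear recurrence of order $s$? For $N$ consecutive observations in Gaussian noise, Ostrovskii showed that the minimax squared $\ell_2$-error, in units of the noise variance, is $s$ up to logarithmic factors. We determine this error, measured on the observed times, for \emph{every} set $T$ of $N$ integers. Up to two logarithmic factors in the lower bound and none in the upper bound, it is the largest size of a union of $s$ dissociated subsets of $T$. It has exact order $s\dim T$, where $\dim$ denotes additive dimension, provided that $s\le (N/\dim T)^{1-\kappa}$ for a fixed $\kappa>0$ and all subsets containing most of $T$ have comparable dimension. Thus the factor $\log N$ in the known bounds is the additive dimension of an interval, and for logarithmically spaced times it can be any power $N^\alpha$, $0<\alpha<1$.

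Our main lower bound says that a set covered by $r$ dissociated sets, however large, has minimax mean-squared error at least that of about $r\log r$ consecutive observations. Up to constants, this is attained for all $r$ and $s$, and no set of times improves on an interval. The upper bounds use least squares and come with no efficient algorithm; under the learning-with-errors assumption, none exists for general $T$.
\end{abstract}

\section{Introduction}

Estimation under shift-invariance has been studied for observations that fill an interval. We ask how far the theory extends beyond this case.
\begin{quote}\em
For which sets of observation times is a solution of an unknown linear recurrence about as easy to estimate as a sparse vector? What determines the risk for the other sets?
\end{quote}
Let $(\Delta x)_t=x_{t-1}$. Denote by $\XX_s$ the set of complex sequences on $\Z$ with $\mathsf f(\Delta)x=0$ for some polynomial $\mathsf f$ of degree at most $s$ with $\mathsf f(0)=1$. This is the union of the shift-invariant subspaces of dimension at most $s$. It contains the class $\HH_s$ of harmonic oscillations $x_t=\sum_{j\le s}c_j\se(\omega_jt)$, where $\se(u)=e^{2\pi iu}$, $c_j\in\C$ and $\omega_j\in\mathbb R$.

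A \emph{design} is a set $T\subset\Z$ of $N\ge2$ points. We observe
\[
y_t=x_t+\sigma\xi_t,\qquad t\in T,
\]
where the real and imaginary parts of the $\xi_t$ are independent standard Gaussians. Let $\sR_s(T,\delta)$ be the infimum of all $R$ for which some estimator $\hat x$ satisfies
\[
\operatorname{Prob}\Big(\sum_{t\in T}|\hat x_t-x_t|^2>R\sigma^2\Big)\le\delta\qquad\forall x\in\XX_s .
\]
By scaling, this does not depend on $\sigma$. The minimax $\delta$-risk for the mean-squared error (MSE) is $\sigma^2\sR_s(T,\delta)/N$. Throughout, $1\le s\le N$ and $0<\delta\le1/4$. We prove lower bounds on $\HH_s$ and upper bounds on $\XX_s$, so all our statements about $\sR_s$ hold for either class.

\paragraph{Baseline: consecutive observations.}
Tang, Bhaskar and Recht \cite{TBR} treated well-separated frequencies on an interval. The adaptive filters of Juditsky and Nemirovski \cite{JN}, developed further in \cite{HJNO}, need no separation but give bounds superlinear in $s$. Ostrovskii \cite{O} proved that for an interval $T$,
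\begin{equation}\label{eq:known}
s\log(eN/s)+\log(\delta^{-1})\lesssim\sR_s(T,\delta)\lesssim\big(s\log(eN)+\log(\delta^{-1})\big)\log^2(es)\log(eN/s),
\end{equation}
with a tractable estimator. The left-hand side is the rate for $s$-sparse vectors. His reproducing filter is an average over translates of a window, so the argument depends on the additive structure of the interval. Irregular samples do appear in Fourier-sparse interpolation \cite{CKPS,CCSW}, but there the algorithm chooses the times and the guarantees involve a band limit. We know of no earlier characterization of the risk on a prescribed design.

\paragraph{Going beyond intervals: dissociated sets.}
The relevant obstruction comes from harmonic analysis.
\begin{definition}
A finite set $\Lambda\subset\Z$ is \emph{dissociated} if $\sum_{t\in\Lambda}\epsilon_tt=0$ with $\epsilon_t\in\{0,\pm1\}$ forces all $\epsilon_t=0$. The \emph{additive dimension} $\dim T$ is the largest size of a dissociated subset of $T$. We write $D_s(T)$ for the largest size of a union of $s$ dissociated subsets of $T$.
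\end{definition}
Clearly $\dim T\le D_s(T)\le s\dim T$. A maximal dissociated subset spans $T$ with coefficients $0,\pm1$, and its subset sums are distinct. Hence
\begin{equation}\label{eq:dim}
\log_3N\le\dim T\lesssim\log\Big(2\max_{t\in T}|t|\Big).
\end{equation}
On a dissociated set, the values of a sinusoid with random frequency behave much like independent phases. Pisier's work on Sidon sets \cite{P83} links the dissociated subsets of $T$ to the metric entropy of single sinusoids on $T$. The case $s=1$ of our lower bound is, in essence, this classical entropy estimate.

\paragraph{Towards our results.}
Two difficulties arise for general $s$. For a lower bound, one would like $s$ sinusoids to carry $s$ times the entropy of one. This is false in general, because different collections of sinusoids can have nearly equal sums. On an interval the loss merely turns $s\log N$ into $s\log(eN/s)$. On an arbitrary design we must control it with no orthogonality or incoherence at hand. For an upper bound, the amplitudes are unbounded and can cancel, so it is not enough to cover each sinusoid separately.

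\subsection{Our results and organization of the paper}

The first result locates the risk for every design.
\begin{theorem}\label{th:all}
For every design $T$, with $D=D_s(T)$,
\[
\frac{D}{\log(es)\log(eN/D)}+\log(\delta^{-1})\;\lesssim\;\sR_s(T,\delta)\;\lesssim\;D+\log(\delta^{-1}).
\]
\end{theorem}
Consequently, at fixed $\delta$, a guarantee of the form $s\operatorname{polylog}(N)$ as in \eqref{eq:known} holds for a family of designs if and only if $D_s(T)\le s\operatorname{polylog}(N)$.

The lower bound follows from an inequality that is sharp up to a constant. Put
\[
\sh(v)=v\log(e/v)\quad(0<v\le1),\qquad \sh(v)=1\quad(v>1).
\]
Up to constants, $\sigma^2\sh(v)$ is the minimax MSE for vectors with a fraction $v$ of nonzero entries.
\begin{theorem}[Special case of Theorem~\ref{th:lower}, and its sharpness]\label{th:cover}
If $T$ is a union of $r$ dissociated sets, then
\[
\sR_s(T,\delta)\gtrsim N\,\sh\Big(\frac{s}{r\log(er)}\Big)+\log(\delta^{-1}).
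\]
For every $r$ there are arbitrarily large such designs on which the reverse inequality holds, with an absolute constant, for all $s$ and $\delta$.
\end{theorem}

\paragraph{Extensions.} Section~\ref{sec:stat} contains three further results.
\begin{itemize}
\item[] \textbf{Optimal designs.} Every design has $\sR_s(T,\delta)\gtrsim s\log(eN/s)+\log(\delta^{-1})$, and intervals attain this order. So no choice of times improves on the left-hand side of \eqref{eq:known}.
\item[] \textbf{Exact rates.} Fix $\kappa\in(0,1)$. If $s\le(N/\dim T)^{1-\kappa}$ and every subset with more than $N/2$ points has dimension at least $\kappa\dim T$, then $\sR_s(T,\delta)$ has order $s\dim T+\log(\delta^{-1})$. The second condition holds for polynomially growing, logarithmically spaced and typical random times.
\item[] \textbf{Tractability.} Under the learning-with-errors assumption, polynomial-time estimators cannot be consistent on all designs with small minimax risk, even for $s=1$.
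\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:analytic} proves the two main ingredients: a lower bound on the Gaussian width of sums of sinusoids, and an upper bound on iterated sumsets. Section~\ref{sec:stat} states the statistical results in full, and Section~\ref{sec:proofs} proves them. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection{Notation}
\paragraph{Growth order.} The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless a subscript says otherwise. The letters $c,C$ denote positive absolute constants. The function $\sh$ is nondecreasing and concave, so constant factors in its argument change it only by constant factors.
\paragraph{Vectors and widths.} We view $\C^T$ as a real Euclidean space with inner product $(u,v)=\operatorname{Re}\sum_t\bar u_tv_t$ and norm $\|\cdot\|$. Then $\xi$ is a standard Gaussian vector. We write $X|_T$ for the set of restrictions to $T$ of sequences in $X$. For a cone $\cC\subseteq\C^T$, let
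\[
W(\cC)=\sup\{(\xi,x):x\in\cC,\ \|x\|\le1\}.
\]
This is a $1$-Lipschitz function of $\xi$. The $k$th largest eigenvalue of a symmetric matrix is $\lambda_k$, taken to be $0$ if $k$ exceeds the size. The Ornstein--Uhlenbeck operator is $P_\rho S(u)=\E S(\rho u+\sqrt{1-\rho^2}\,g)$, with $g$ standard Gaussian.
\paragraph{Sumsets.} We put $kT=\{t_1+\dots+t_k:t_i\in T\}$ and $0T=\{0\}$.

\section{Sums of sinusoids and sums of observation times}\label{sec:analytic}

Fix a nonempty $A\subseteq T$ with $|A|=m$. Call frequencies $\omega_1,\dots,\omega_M$ \emph{resolved on $A$} if
\begin{equation}\label{eq:resolved}
\sum_{t\in A}|\se(\omega_it)-\se(\omega_jt)|^2\ge m\qquad(i\ne j).
\end{equation}
To give $A$ at least half of the total weight, define $a_t>0$ and a set of unit vectors by
\begin{equation}\label{eq:weights}
a_t^2=\frac{\mathbf 1\{t\in A\}}{2m}+\frac1{2N},\qquad
\cZ=\big\{(\zeta a_t\se(\omega t))_{t\in T}:\ |\zeta|=1,\ \omega\in[0,1]\big\}.
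\end{equation}
Let $\cC_s=\{(a_tx_t)_{t\in T}:x\in\HH_s\}$, the cone of combinations of $s$ elements of $\cZ$.

\begin{proposition}\label{prop:direct}
Suppose that $M\ge2$ frequencies are resolved on $A$, and let $d=\log M$. Then
\[
\E W(\cC_s)^2\gtrsim m\,\sh\Big(\frac{sd}{m\log(e+m/d)}\Big).
\]
\end{proposition}
\begin{remark}
If $d\asymp k\log(em/k)$ with $k\le m$, the right-hand side has order $m\,\sh(sk/m)$. In words, when one sinusoid is as rich as a $k$-sparse vector, $s$ sinusoids are at least as rich as an $sk$-sparse vector. Related extremal results in convex geometry appear in \cite{PTV,PP}. Our use of Gaussian smoothing is inspired by \cite{EL,PTV}.
\end{remark}

\begin{proposition}\label{prop:sumset}
There is an absolute constant $C_1\ge1$ such that $|kT|\le C_1^{\,k+\dim T}$ for every finite nonempty $T\subset\Z$ and every $k\ge0$.
\end{proposition}
\begin{remark}
The spanning property behind \eqref{eq:dim} gives only $|kT|\le(2k+1)^{\dim T}$. At $k\asymp\dim T$, the scale that matters here, this loses a logarithm in the exponent. Shkredov \cite{Sh} studies the relations between dimension and sumset growth, including lower bounds for $|kT|$.
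\end{remark}

\subsection{Proof of Proposition~\ref{prop:direct}: projecting the noise}

We project the noise onto a multiple of the convex hull of $\cZ$. Either the projection has many degrees of freedom, or the residual is still well correlated with some element of $\cZ$. The following lemma, proved in Appendix~\ref{app:matrix}, makes this quantitative.

\begin{lemma}\label{lem:matrix}
Let $S$ be a measurable function of a standard Gaussian vector $g$, with values in the symmetric $n\times n$ matrices. Suppose $0\preceq S\preceq I$ and $\E S(g)\preceq\eps I$, where $0<\eps<1$. Then for $1\le k\le n$ and $0<\rho<1$,
\[
\E\,\lambda_k\big(P_\rho S(g)\big)\le\frac{\rho^2\log(n/k)+\log2}{\log(1/\eps)}.
\]
\end{lemma}

Set $\beta=\log(e+m/d)$, $v=\min\{1,sd/(m\beta)\}$ and $\eps=\eps_0\sh(v)$. The absolute constant $\eps_0\le1/4$ is fixed in step $3^\circ$.

\step{1}\emph{The projection.}
Let $f$ be the Euclidean projection onto $\ell\operatorname{conv}\cZ$, where $\ell>0$. It is $1$-Lipschitz and is the gradient of a convex function. So its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. By Gaussian integration by parts,
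\[
p:=\E(\xi,f(\xi))=\E\tr J(\xi).
\]
The set $\cZ$ is symmetric and spans $\C^T$. Thus $p$ moves continuously from $0$ to $2N$ as $\ell$ goes from $0$ to $\infty$. Choose $\ell$ so that $p=\eps m/4$.

Each map $\operatorname{diag}(\zeta\se(\omega t))$ preserves $\cZ$ and the law of $\xi$, and therefore commutes with $\E J(\xi)$. Taking $\zeta=i$, $\omega=0$ shows that $\E J(\xi)$ is complex-linear. Taking $\omega$ irrational then shows that it is diagonal. Its diagonal entries $\eps_t$ are nonnegative and satisfy $2\sum_t\eps_t=p$. So $A'=\{t\in A:\eps_t\le\eps\}$ omits at most $m/8$ points of $A$. Let $Q$ be the coordinate projector onto $\C^{A'}$, and let $z_i=(a_t\se(\omega_it))_t$ for the $M$ resolved frequencies. By \eqref{eq:resolved},
\begin{equation}\label{eq:good}
\E\,QJ(\xi)Q\preceq\eps Q,\qquad \|Q(z_i-z_j)\|^2\ge\frac{m-4\cdot m/8}{2m}=\frac14\quad(i\ne j).
\end{equation}

\step{2}\emph{Sparsification.}
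Let $\tau=\E\max_{z\in\cZ}(\xi-f(\xi),z)>0$. The optimality condition for the projection is $\ell\max_z(\xi-f(\xi),z)=(\xi-f(\xi),f(\xi))$. Hence
\begin{equation}\label{eq:p}
p=\E\|f(\xi)\|^2+\ell\tau .
\end{equation}
We apply Maurey's sampling argument \cite{P81}. For fixed $\xi$, the point $f(\xi)$ is the mean of a random element of $\ell\cZ$. The average of $s$ independent copies lies in $\cC_s$, has mean $f(\xi)$, and has expected squared norm at most $\|f(\xi)\|^2+\ell^2/s$. Therefore
\[
(\xi,f(\xi))\le W(\cC_s)\big(\|f(\xi)\|^2+\ell^2/s\big)^{1/2}.
\]
Cauchy--Schwarz and \eqref{eq:p} give $p^2\le\E W(\cC_s)^2\cdot\big(p+p^2/(s\tau^2)\big)$, so
\begin{equation}\label{eq:maurey}
\E W(\cC_s)^2\ge\tfrac12\min\{p,\,s\tau^2\}.
\end{equation}

\step{3}\emph{A lower bound for $\tau$.}
Let $g,g'$ be standard Gaussian in $\C^{A'}$ and $\xi'$ standard Gaussian in $\C^T$, all independent. For $0<\rho^2\le1/2$, realize the noise as
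\[
\xi=\rho g+\sqrt{1-\rho^2}\,Q\xi'+(I-Q)\xi'.
\]
Put $F(g)=\E[f(\xi)\mid g]$ and $\Psi(u)=\max_{i\le M}(u,z_i)$. Since $f$ is odd, $\E F(g)=0$. By \eqref{eq:good} and Sudakov's inequality, $\E\Psi(g)\ge c_0\sqrt d$ with an absolute $c_0\in(0,1]$. The function $\Psi$ is sublinear, and $\rho g-F(g)=\E[\xi-f(\xi)\mid g]$. Jensen's inequality thus yields
\begin{equation}\label{eq:split}
c_0\rho\sqrt d\le\tau+\E\Psi(F(g)).
\end{equation}
The derivative of $F$ is $\rho B(g)$, where $B(g)$ is the restriction of $\bar J=\E[J(\xi)\mid g]$ to $\C^{A'}$. The Maurey--Pisier inequality \cite[Theorem~2.2]{P86} states that $\E\Psi(F(g)-\E F)\le\E\Psi(\frac\pi2F'(g)g')$ for convex $\Psi$ and Lipschitz $F$. Hence
\begin{equation}\label{eq:MP}
\E\Psi(F(g))\le\tfrac\pi2\rho\,\E\Psi(B(g)g').
\end{equation}

Define $S(u)=\E[QJ(\xi)Q\mid Q\xi=u]$ as an operator on $\C^{A'}$, a real space of dimension at most $2m$. By \eqref{eq:good} it satisfies the hypotheses of Lemma~\ref{lem:matrix}. Also,
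\[
B^{\mathsf T}B=Q\bar J^2Q\preceq Q\bar JQ=P_\rho S(g).
\]
Split $B=B_1+B_2$, where $B_1$ carries the $k-1$ largest singular values. These are at most $1$, and $\|B_2\|_{\rm op}^2\le\lambda_k(P_\rho S(g))$. Bound $\Psi(B_1g')$ by $\|B_1g'\|$, and treat $\Psi(B_2g')$ as a maximum of $M$ Gaussians. This gives
\begin{equation}\label{eq:svd}
\E\Psi(B(g)g')\le\sqrt{k-1}+\sqrt{2d\,\E\lambda_k(P_\rho S(g))}.
\end{equation}

Now take $\theta=c_0^2/100$ and $k=\lceil\theta d\rceil$. Then $\log(2m/k)\le C_0\beta$ for an absolute $C_0$. Choose
\[
\eps_0=2^{-2/\theta},\qquad \rho^2=\min\Big\{\frac12,\ \frac{\theta\log(1/\eps)}{2C_0\beta}\Big\}.
\]
Lemma~\ref{lem:matrix} gives $\E\lambda_k(P_\rho S(g))\le\theta$; this is trivial if $k$ exceeds the dimension. By \eqref{eq:MP} and \eqref{eq:svd}, $\E\Psi(F(g))\le\frac\pi2(1+\sqrt2)\rho\sqrt{\theta d}\le\frac12c_0\rho\sqrt d$. So \eqref{eq:split} implies
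\begin{equation}\label{eq:tau}
\tau^2\gtrsim d\min\{1,\ \log(1/\eps)/\beta\}.
\end{equation}

\step{4}\emph{Conclusion.}
From $\sh(v)\le2\sqrt v$ we get $\log(1/\eps)\ge\frac12\log(e/v)$. From $1/v\le\max\{1,m\beta/d\}$ we get $\log(e/v)\le3\beta$. Hence \eqref{eq:tau} gives
\[
s\tau^2\gtrsim\frac{sd}{\beta}\log(e/v)\ge m\,\sh(v).
\]
Since also $p\asymp m\,\sh(v)$, the claim follows from \eqref{eq:maurey}.\qed

\subsection{Proof of Proposition~\ref{prop:sumset}: a quadratic size function}

We construct a function on $\Z$ that behaves like a squared Euclidean norm, is bounded on $T$, and has small sublevel sets. Let $q=\dim T$. If $q=0$ then $T=\{0\}$, so assume $q\ge1$.

\step{1}\emph{The parallelogram inequality.}
Take a list $t_1,\dots,t_\ell$ of elements of $T$, with repetitions allowed. Let $n_1,\dots,n_\ell$ be independent integers with law $\gamma(n)\propto e^{-\pi n^2}$, and define
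\[
p(u)=\operatorname{Prob}\Big(\sum_in_it_i=u\Big),\qquad\psi(u)=\log\frac{p(0)}{p(u)}.
\]
The Fourier transform of $\gamma$ is positive by Poisson summation, so $p(u)\le p(0)$. Thus $\psi$ is even and takes values in $[0,\infty]$.

Write $\varrho(Y)=\sum_{w\in Y}e^{-\pi\|w\|^2}$. Regev and Stephens-Davidowitz \cite{RS} proved that for every lattice $\cL\subset\mathbb R^\ell$ and all $x,y\in\mathbb R^\ell$,
\[
\varrho(\cL+x)^2\varrho(\cL+y)^2\le\varrho(\cL)^2\varrho(\cL+x+y)\,\varrho(\cL+x-y).
\]
Full rank is not needed, because components orthogonal to $\cL$ contribute equally to both sides. For $\cL=\{n\in\Z^\ell:\sum_in_it_i=0\}$, the inequality reads
\begin{equation}\label{eq:par}
\psi(u+w)+\psi(u-w)\le2\psi(u)+2\psi(w)\qquad(u,w\in\Z).
\end{equation}

\step{2}\emph{Choice of the list.}
Start from the empty list. While some $t\in T$ has $p(t)<p(0)/2$, append it. The new value of $p(0)$ is $\sum_n\gamma(n)p(nt)\le(1-\gamma(1))p(0)$. After $\ell$ steps we therefore have $\max_up(u)\le e^{-\gamma(1)\ell}$.

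We claim that the process stops with $\ell\lesssim q$. Since $\E|n_i|<1/2$, with probability at least $1/2$ the sum $\sum_in_it_i$ lies in
\[
Y=\Big\{\sum_in_it_i:\ n\in\Z^\ell,\ \|n\|_1\le\ell\Big\}.
\]
Following \cite{ES}, represent an element of $Y$ by such an $n$ with smallest support. Suppose the support has more than $q$ indices. Then it carries a nontrivial relation $\sum_i\epsilon_it_i=0$ with $\epsilon_i\in\{0,\pm1\}$, and we may assume $\sum_i\epsilon_i\sign n_i\ge0$. Replace $n$ by $n-j\epsilon$, where $j=\min\{|n_i|:\epsilon_i=\sign n_i\ne0\}$. This shrinks the support without increasing $\|n\|_1$, a contradiction. So for $\ell\ge q$,
\[
|Y|\le\binom\ell q2^q\binom{\ell+q}q\le(2e\ell/q)^{2q},\qquad\text{whence}\qquad \tfrac12\le(2e\ell/q)^{2q}e^{-\gamma(1)\ell}.
\]
This forces $\ell\lesssim q$.

For the final list, $\psi\le1$ on $T$ and $p(0)\ge\gamma(0)^\ell\ge e^{-Cq}$. Put $B_v=\{u:\psi(u)\le v\}$. Since $\sum_up(u)=1$, and by \eqref{eq:par},
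\begin{equation}\label{eq:balls}
T\subseteq B_1,\qquad 1\le|B_v|\le e^{v+Cq},\qquad B_v\pm B_v\subseteq B_{4v}.
\end{equation}

\step{3}\emph{Halving.}
We use the halving device of discrepancy theory (cf.\ \cite{LSV}). Let $k$ be even and write $u\in kT$ as $\sum_{j\le k/2}(w_j+w_j')$ with $w_j,w_j'\in T$. By \eqref{eq:par}, one of $\psi(x+y)$ and $\psi(x-y)$ is always at most $\psi(x)+\psi(y)$. As $\psi(w_j-w_j')\le4$, we can choose signs one at a time so that $b=\sum_j\pm(w_j-w_j')\in B_{2k}$. Each $w_j+w_j'\mp(w_j-w_j')$ is twice an element of $T$. Hence
\begin{equation}\label{eq:half}
u=2u'+b,\qquad u'\in(k/2)T,\quad b\in B_{2k}.
\end{equation}

Let $\nu_k$ be the least number of translates of $B_k$ that cover $kT$, so $\nu_1=1$. By \eqref{eq:balls} and \eqref{eq:half}, $kT$ is covered by $\nu_{k/2}$ translates of $B_{8k}$. Take a maximal set of points $b\in B_{8k}$ for which the sets $b+B_{k/4}$ are disjoint. It has at most $|B_{32k}|/|B_{k/4}|$ points, and by maximality the sets $b+B_k$ cover $B_{8k}$. Thus
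\[
\nu_k\le\nu_{k/2}\,\frac{|B_{32k}|}{|B_{k/4}|}.
\]
When $k$ is a power of two, the product telescopes to $\nu_k\le|B_{32k}|^7$. So $|kT|\le|B_{32k}|^8\le e^{256k+8Cq}$. The general case follows because $|kT|$ is nondecreasing in $k$.\qed

\section{Statistical limits}\label{sec:stat}

\paragraph{Roadmap.} Section~\ref{sec:general} states the bounds for arbitrary designs. Section~\ref{sec:exact} identifies designs on which they agree up to constants, and Section~\ref{sec:comp} concerns computation.

\subsection{Arbitrary designs}\label{sec:general}

\begin{theorem}\label{th:lower}
Let $A\subseteq T$ be a union of $r$ dissociated sets, with $m=|A|\ge1$. Then
\[
\sR_s(T,\delta)\gtrsim\frac{m}{\log(eN/m)}\,\sh\Big(\frac s{r\log(er)}\Big)+\log(\delta^{-1}).
\]
\end{theorem}

\begin{theorem}\label{th:upper}
Let $\hat x$ be a point nearest to $y$ in the closure of $\XX_s|_T$. For every $x\in\XX_s$, with probability at least $1-\delta$,
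\[
\sum_{t\in T}|\hat x_t-x_t|^2\lesssim\sigma^2\big(D_s(T)+\log(\delta^{-1})\big).
\]
If $T$ is a disjoint union of arithmetic progressions with $L$ terms each, then $D_s(T)$ may be replaced by $N\sh(s/L)$.
\end{theorem}

Theorem~\ref{th:all} follows by taking $r=s$ and $m=D_s(T)$ in Theorem~\ref{th:lower} and using $\sh(v)\ge v$ for $v\le1$.

\paragraph{Discussion.}
For fixed $s$ and $\delta$, Theorem~\ref{th:all} gives an exact criterion for consistency. Along a sequence of designs with $N\to\infty$, the minimax MSE tends to zero if and only if $\dim T=o(N)$. Pisier \cite{P83} showed that $E\subset\Z\setminus\{0\}$ is a Sidon set if and only if $\dim T/|T|$ is bounded away from zero over its finite subsets. The infinite Sidon sets are therefore exactly those on whose finite subsets the minimax MSE stays bounded away from zero.

The factor $\log(es)$ in Theorem~\ref{th:all} is necessary up to $\log\log s$. Indeed, we show in Section~\ref{sec:cor} that $\{1,\dots,N\}$ is a union of $s\asymp N/\log N$ dissociated sets. For this $s$ we have $D_s=N$, while $\sR_s(T,1/4)\asymp N\log\log N/\log N$ by Corollary~\ref{cor:best} below. We do not know whether the factor $\log(eN/D)$ is necessary on $\XX_s$.

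\subsection{Optimal designs and exact rates}\label{sec:exact}

\begin{corollary}\label{cor:best}
Every design satisfies $\sR_s(T,\delta)\gtrsim s\log(eN/s)+\log(\delta^{-1})$. For an interval, the two sides have the same order.
\end{corollary}

For $\kappa\in(0,1)$, call $T$ \emph{$\kappa$-homogeneous} if $\dim A\ge\kappa\dim T$ whenever $A\subseteq T$ and $|A|>N/2$.

\begin{corollary}\label{cor:exact}
If $T$ is $\kappa$-homogeneous and $s\le(N/\dim T)^{1-\kappa}$, then
\[
\sR_s(T,\delta)\asymp_\kappa s\dim T+\log(\delta^{-1}).
\]
\end{corollary}

In the following examples $\delta=1/4$ and $s$ lies in the range of Corollary~\ref{cor:exact}.

\begin{itemize}
\item[] \textbf{Polynomial growth.} If $T\subseteq[-N^K,N^K]$ for a fixed $K$, homogeneity follows from \eqref{eq:dim}, and $\sR_s$ has order $s\log N$. This covers the first $N$ primes or squares.

\item[] \textbf{Logarithmic spacing.} Take $r$ samples in each of $k$ octaves:
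\[
T=\{a2^j:\ r\le a<2r,\ 0\le j<k\}.
\]
For fixed $a$, the $k$ points $a2^j$ are dissociated. A subset with more than $N/2$ points thus has dimension at least $\max\{k/2,\log_3(N/2)\}$, while $\dim T\lesssim k+\log r$ by \eqref{eq:dim}. Hence $\sR_s$ has order $s(k+\log r)$. Once $k\ge\log r$, the minimax MSE has order $\sigma^2s/r$, however many octaves are observed. Taking $k\asymp N^\alpha$ with $0<\alpha<1$ makes $\sR_s$ of order $sN^\alpha$.

\item[] \textbf{Random times.} Draw $N$ times independently and uniformly from $\{1,\dots,n\}$, where $N^3\le n\le2^N$. Group them into blocks of size $k=\lfloor\frac12\log_3n\rfloor$, the last possibly smaller. A block satisfies a nontrivial relation with probability at most $3^k/n\le n^{-1/2}$. So with probability $1-o(1)$ the times are distinct and all blocks are dissociated. Then $T$ is homogeneous with $\dim T\asymp\log n$, and $\sR_s$ has order $s\log n$. The risk is proportional to the number of digits in the time stamps.
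\end{itemize}

\subsection{Tractability}\label{sec:comp}

The estimator of \cite{O} is computed by convex optimization, and ours is not. For general designs this seems unavoidable.

The \emph{learning-with-errors} (LWE) assumption of Regev \cite{R} implies the following. Fix an integer $K\ge1$, let $k\to\infty$, put $N=k^K$, and take a prime $p\in[kN,2kN]$. Let $z,a_1,\dots,a_N$ be uniform in $\{0,\dots,p-1\}^k$ and let $\eta_i$ be standard normal, all independent. Then no randomized polynomial-time algorithm distinguishes, with constant advantage, the samples
\begin{equation}\label{eq:lwe}
(a_i,b_i),\qquad b_i=\langle a_i,z\rangle/p+\eta_i/N\pmod 1,
\end{equation}
from samples in which the $b_i$ are independent and uniform.

\begin{proposition}\label{prop:lwe}
Assume LWE and fix $\alpha\in(0,1)$. No randomized polynomial-time algorithm, given $y$ and the design in binary, has MSE at most $\sigma^2/10$ with probability at least $3/4$ for all large $N$, all designs $T\subset[0,2^{N^\alpha}]$ of size $N$, and all $x\in\HH_1$.
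\end{proposition}

On these designs the minimax MSE for $s=1$ and $\delta=1/4$ is $O(\sigma^2N^{\alpha-1})$, by Theorem~\ref{th:upper} and \eqref{eq:dim}. The reduction is of a familiar kind (compare the hardness of learning periodic neurons \cite{SZB}), and we claim no novelty for the technique.

\section{Proofs of statistical results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}
In this proof $\sR_s$ refers to the class $\HH_s$. Testing $x=0$ against a constant signal shows that $\sR_s(T,\delta)$ is at least the square of the standard normal $(1-\delta)$-quantile. Hence $\sR_s(T,\delta)\gtrsim\log(\delta^{-1})$. It remains to bound $R:=\sR_s(T,1/4)$ from below, and we already know that $R\gtrsim1$.

\step{1}\emph{Resolved frequencies.}
This is the classical Riesz product estimate. For a set $\Lambda$ put $K_\Lambda(\omega)=\sum_{t\in\Lambda}\cos2\pi\omega t$. If $\Lambda$ is dissociated, then
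\[
\int_0^1e^{K_\Lambda/2}\,d\omega\le\int_0^1\prod_{t\in\Lambda}\big(\cosh\tfrac12+\sinh\tfrac12\cos2\pi\omega t\big)\,d\omega=(\cosh\tfrac12)^{|\Lambda|}\le e^{|\Lambda|/8}.
\]
Partition $A$ into $r$ dissociated sets, some possibly empty. H\"older's inequality gives $\int_0^1e^{K_A/(2r)}\le e^{m/(8r)}$, so the set $\{K_A>m/2\}$ has measure at most $e^{-m/(8r)}$. Condition \eqref{eq:resolved} says that $\omega_i-\omega_j$ lies outside this set. The translates of this set by a maximal resolved family cover the circle, so such a family has $M\ge e^{m/(8r)}>1$ members. Proposition~\ref{prop:direct} now gives
\begin{equation}\label{eq:wlow}
\E W(\cC_s)^2\gtrsim m\,\sh\Big(\frac s{r\log(er)}\Big).
\end{equation}

\step{2}\emph{The risk controls the width.}
Consider $P$ points of $\HH_s|_T$ in a ball of radius $b$, at mutual distances at least $b/2$. At noise level $\sigma=b/(6\sqrt R)$, some estimator has squared error at most $2R\sigma^2<(b/4)^2$ with probability at least $3/4$. On that event it identifies the point. Fano's inequality gives
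\[
\tfrac34\log P\le\frac{b^2}{2\sigma^2}+\log2\lesssim R.
\]
So the part of $\HH_s|_T$ in any ball is covered by $e^{CR}$ balls of half the radius.

By \eqref{eq:weights}, $1/(2N)\le a_t^2\le1/m$. The unit ball of $\cC_s$ thus comes from vectors $x\in\HH_s|_T$ with $\|x\|\le\sqrt{2N}$, and a cover of these at radius $\eta\sqrt m$ yields a cover of that ball at radius $\eta$. Iterating the halving bound, the logarithm of the covering number is $O\big(R\log(eN/(m\eta))\big)$ for $0<\eta\le1$. Dudley's entropy integral and $\operatorname{Var}W(\cC_s)\le1$ give
\[
\E W(\cC_s)^2\lesssim R\log(eN/m).
\]
Comparison with \eqref{eq:wlow} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{th:upper}}
For $A\subseteq T$ write $W_A=W(\XX_{2s}|_A)$, with $W_\emptyset=0$. The error $\hat x-x$ lies in the closure of $\XX_{2s}|_T$, and the optimality of $\hat x$ gives $\|\hat x-x\|^2\le2\sigma(\xi,\hat x-x)$. Hence $\|\hat x-x\|\le2\sigma W_T$. For any partition $T=\bigsqcup_jT_j$, Cauchy--Schwarz gives $W_T^2\le\sum_jW_{T_j}^2$. By Gaussian concentration, with probability at least $1-\delta$,
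\begin{equation}\label{eq:ls}
\sigma^{-2}\|\hat x-x\|^2\le8\sum_j\E W_{T_j}^2+16\log(\delta^{-1}).
\end{equation}
We have the trivial bound $\E W_A^2\le2|A|$. In addition, Lemma~\ref{lem:moment} and Jensen's inequality give, for $0<\theta<1$,
\begin{equation}\label{eq:growth}
\E W_A^2\lesssim\frac s\theta\log\Big(2+\frac1s\sum_{k\ge0}\theta^k|kA|\Big).
\end{equation}

Remove from $T$ a largest dissociated subset, and repeat this on the remainder, $s$ times in all. Let $T_0$ be the removed part and $T_1$ the rest. Each removed set has at least $\dim T_1$ points, so
\[
s\dim T_1\le|T_0|\le D_s(T).
\]
Use the trivial bound on $T_0$. On $T_1$, use \eqref{eq:growth} with $\theta=1/(2C_1)$. By Proposition~\ref{prop:sumset} the series is at most $2C_1^{\dim T_1}$, so $\E W_{T_1}^2\lesssim s+D_s(T)$. Since $D_s(T)\ge\min\{s,N-1\}\ge s/2$, the first claim follows from \eqref{eq:ls}.

If $A$ is a progression with $L$ terms, then $\sum_k2^{-k}|kA|=2L$. Together, \eqref{eq:growth} and the trivial bound give $\E W_A^2\lesssim L\,\sh(s/L)$. Summing over the $N/L$ progressions proves the second claim.\qed

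\subsection{Proofs of Theorem~\ref{th:cover} and Corollaries~\ref{cor:best}--\ref{cor:exact}}\label{sec:cor}

\step{1}The lower bound in Theorem~\ref{th:cover} is Theorem~\ref{th:lower} with $A=T$.

For sharpness, note that $\{1,\dots,L\}$ is a union of $O(L/\log(eL))$ dissociated sets. Indeed, while at least $\sqrt L$ points remain, \eqref{eq:dim} lets us remove a dissociated set of size at least $\frac12\log_3L$; the leftover points are taken as singletons. Given $r$, we can therefore choose $L\asymp r\log(er)$ so that $\{1,\dots,L\}$ is a union of dissociated sets $\Lambda_1,\dots,\Lambda_r$.

Put $b=L^2+1$ and $T=\{ab^j:1\le a\le L,\ 0\le j<k\}$, with $k\ge2$ arbitrary. Each set $\{ab^j:a\in\Lambda_i,\ 0\le j<k\}$ is dissociated. To see this, write a relation as $\sum_ju_jb^j=0$, where $u_j$ is a signed sum of elements of $\Lambda_i$. Since $|u_j|<b$, all $u_j$ vanish, and so the relation is trivial. Thus $T$ is a union of $r$ dissociated sets. It is also a disjoint union of progressions with $L$ terms, so Theorem~\ref{th:upper} gives the reverse inequality.

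\step{2}For any design let $q_-=\min\{\dim A:A\subseteq T,\ |A|>N/2\}$. By \eqref{eq:dim}, $q_-\gtrsim\log(eN)$. Remove dissociated sets of size $q_-$ for as long as more than $N/2$ points remain. The removed part has at least $N/2$ points and is a union of at most $N/q_-$ dissociated sets. Theorem~\ref{th:lower} gives
\begin{equation}\label{eq:qminus}
\sR_s(T,\delta)\gtrsim N\,\sh\Big(\frac{sq_-}{N\log(eN/q_-)}\Big)+\log(\delta^{-1}).
\end{equation}
The argument of $\sh$ is $\gtrsim s/N$. This proves the lower bound in Corollary~\ref{cor:best}, and the upper bound is Theorem~\ref{th:upper} with $L=N$.

In Corollary~\ref{cor:exact}, put $u=N/\dim T$. By homogeneity and $s\le u^{1-\kappa}$, the first term in \eqref{eq:qminus} is
\[
\gtrsim_\kappa N\,\sh\Big(\frac s{u\log(eu)}\Big)\ge s\dim T\cdot\frac{\log(eu/s)}{\log(eu)}\ge\kappa\,s\dim T.
\]
The upper bound follows from Theorem~\ref{th:upper} and $D_s(T)\le s\dim T$.\qed

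\subsection{Proof of Proposition~\ref{prop:lwe}}
Suppose such an algorithm exists. Take $K>1/\alpha$, $\sigma=1$ and $B=2kpN$. Given samples $(a_i,b_i)$, form
\[
t_i=\sum_{l=0}^{k-1}a_{il}B^l,\qquad u_i=\se(b_i),\qquad y_i=u_i+\xi_i .
\]
For large $k$ we have $t_i\le B^k\le2^{N^\alpha}$, and the $t_i$ are distinct with probability $1-o(1)$. Run the algorithm on the observations $y_i$ at times $t_i$, and accept if $\|\hat x-u\|^2\le N/8$.

Under \eqref{eq:lwe}, let $\omega=\sum_{j=0}^{k-1}z_jB^{-j}/p$. Modulo one, $\omega B^l$ is within $1/(B-1)$ of $z_l/p$, so $\omega t_i$ is within $1/N$ of $\langle a_i,z\rangle/p$. Hence $x_i=\se(\omega t_i)$ satisfies $\E\|u-x\|=O(N^{-1/2})$. Given $z$ and the $a_i$, the law of $y$ is within $o(1)$ in total variation of the law of $x+\xi$. We therefore accept with probability at least $3/4-o(1)$.

If the $b_i$ are uniform, write $u_i=\epsilon_iu_i'$ with independent uniform signs $\epsilon_i$ and phases $u_i'$. Condition on $u'$, on the algorithm's input and on its internal randomness. The signs remain independent. Each $\hat x_i$ is at distance at least $1$ from one of $\pm u_i'$. So $|\hat x_i-u_i|\ge1$ has conditional probability at least $\pi_i$, the smaller of the two posterior probabilities of $\epsilon_i$. The $\pi_i$ are i.i.d., and their mean is the Bayes error $\operatorname{Prob}(\eta_1>1)>0.15$. By the law of large numbers we accept with probability $o(1)$. This contradicts LWE.\qed

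\appendix
\section{Auxiliary results}\label{app}

\subsection{Smoothing a matrix-valued function: proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

\step{1}We first prove a contraction property of matrix entropy. It is an instance of the standard semigroup method; see \cite{CHT} for related results. Let $U(g)$ be symmetric with trace one and with eigenvalues bounded away from zero. Put $\Phi(U)=\tr U\log U$ and $\operatorname{Ent}U=\E\Phi(U)-\Phi(\E U)$. We claim that
\begin{equation}\label{eq:ent}
\operatorname{Ent}(P_\rho U)\le\rho^2\operatorname{Ent}U .
\end{equation}
For $t>0$, the function $U_t=P_{e^{-t}}U$ is smooth with bounded derivatives. Gaussian integration by parts gives
\[
\frac d{dt}\E\Phi(U_t)=-\mathcal I(t),\qquad\mathcal I(t)=\E\sum_i\Phi''(U_t)[\partial_iU_t,\partial_iU_t].
\]
Hence $\operatorname{Ent}U_u=\int_0^\infty\mathcal I(t+u)\,dt$ for $u\ge0$. Lieb \cite{L} proved that
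\[
\Phi''(U)[H,H]=\int_0^\infty\tr\big(H(U+xI)^{-1}H(U+xI)^{-1}\big)\,dx
\]
is jointly convex in positive definite $U$ and symmetric $H$. Since $U_{t+u}=P_{e^{-u}}U_t$ and $\partial_iU_{t+u}=e^{-u}P_{e^{-u}}\partial_iU_t$, Jensen's inequality gives $\mathcal I(t+u)\le e^{-2u}\mathcal I(t)$. Integrating over $t$ proves \eqref{eq:ent}.

\step{2}Let $\Pi(g)$ be a measurable choice of projector onto $k$ leading eigenvectors of $P_\rho S(g)$. For small $\eta>0$ put
\[
U=(1-\eta)\Pi/k+\eta I/n,\qquad V=P_\rho U,\qquad\bar U=\E U=\E V.
\]
We have $\Phi(U)\le-\log k$ because $U\preceq I/k$, and $\Phi(\bar U)\ge-\log n$. So $\operatorname{Ent}V\le\rho^2\log(n/k)$ by \eqref{eq:ent}. As $P_\rho$ is self-adjoint,
\[
(1-\eta)\,\E\lambda_k(P_\rho S)\le\E\tr(U\,P_\rho S)=\E\tr(VS).
\]
Let $b=\log(1/\eps)$. The Gibbs variational principle and the Golden--Thompson inequality give, pointwise,
\[
b\tr(VS)\le\tr V(\log V-\log\bar U)+\log\tr(\bar Ue^{bS}).
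\]
The first term on the right has expectation $\operatorname{Ent}V$. Since $e^{bS}\preceq I+S/\eps$ and $\E S\preceq\eps I$, the second has expectation at most $\log2$ by Jensen's inequality. Letting $\eta\to0$ completes the proof.\qed

\subsection{Bounding the width by the growth of sumsets}

The next lemma bounds a supremum by projecting a tensor power of the noise, an idea used by Barvinok \cite{B} and Harrow \cite{H}.

\begin{lemma}\label{lem:moment}
Let $A\subset\Z$ be finite and nonempty, $s\ge1$, $0<\theta<1$, and $G=\sum_{k\ge0}\theta^k|kA|$. Then $W=W(\XX_s|_A)$ satisfies
\[
\E\exp(\theta W^2/2)\le e^{2s}(2+G/s)^s.
\]
\end{lemma}
\begin{proof}
Let $\Pi_k$ be the projector onto the complex span of $\{x^{\otimes k}:x\in\XX_s|_A\}$, and let $H_k$ be its rank. Then $W^{2k}\le\|\Pi_k\xi^{\otimes k}\|^2$. By Wick's formula, $\E\,\xi^{\otimes k}(\xi^{\otimes k})^*$ is $2^kk!$ times the projector onto symmetric tensors. Hence $\E W^{2k}\le2^kk!\,H_k$, and
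\[
\E\exp(\theta W^2/2)\le\sum_{k\ge0}\theta^kH_k.
\]

The number $H_k$ is the dimension of the space of homogeneous polynomials of degree $k$ restricted to $\XX_s|_A$. The vectors $x_t=\sum_{j\le s}c_jw_j^t$ with $w_j\ne0$ are dense in $\XX_s|_A$. Indeed, we may take $\deg\mathsf f=s$ and perturb $\mathsf f$ so that its roots become simple, keeping $s$ consecutive values of $x$ fixed.

On such vectors, a monomial $x_{t_1}\cdots x_{t_k}$ is a function symmetric in the pairs $(c_j,w_j)$. It is a combination of terms $\prod_jc_j^{k_j}w_j^{u_j}$ with $u_j\in k_jA$ and $\sum_jk_j=k$. So $H_k$ is at most the number of multisets $\{(k_j,u_j)\}_{j\le s}$ of this kind. It follows that $\sum_k\theta^kH_k$ is at most the coefficient of $z^s$ in
\[
\prod_{k\ge0}(1-z\theta^k)^{-|kA|}.
\]
For $0<z\le1/2$, this coefficient is at most $z^{-s}e^{2zG}$. Take $z=(2+G/s)^{-1}$.
\end{proof}

\end{document}
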